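# The Number of Linear Codes That Match One Encoder with Access to Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iriyama measured the value of side information at the encoder by counting how many codes without it are needed to match one code with it, where a collection of codes succeeds if at least one decodes correctly. We ask for this number when the source word is binary and the counted codes have linear encoders. Suppose that $d$ linear codes are used, each sending $g$ bits more than the code they replace. Except at extreme code sizes, the largest excess error probability over all sources is $2^{-F+O(d)}$, where $F$ is the minimum of $\sum_i t_i(t_i+g)$ over nonnegative integers satisfying the strict Kraft inequality $\sum_{i=1}^d2^{-t_i}<1$. This yields the exact worst-case reliability function of $d$ linear codes among sources that have a prescribed reliability function, vanishing at rate zero, with encoder side information. For block length $n$, equal code sizes, a fixed rate in $(0,1)$ and $q$-ary side information, the worst-case number of linear codes is $(1+o(1))\,n\log_2q/(\log_2n)^2$. For additive noise it is $(1+o(1))\log n/\log\log n$, and we determine it to within two codes.

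## I. Introduction

We study fixed-length lossless coding of a binary word of length $n$ with side information. As in [1], the encoder and decoder of an $A_n$-code both see the side information, while in a $B_n$-code only the decoder sees it. Several codes applied to the same word are said to fail only if every one of them decodes it incorrectly. Iriyama [1] proved that, for every $a>1$, $\lfloor n^a\rfloor+1$ $B_n$-codes attain the reliability function of the $A_n$-codes at its points of continuity.

The encoders in that theorem are arbitrary maps. The usual way to build a $B_n$-code is to send a syndrome, that is, a linear function of the source word [2], [3]. We call such a code an $L_n$-code. To replace an $A_n$-code by $L_n$-codes, we have two resources:

(a) use $d$ codes in place of one;

(b) let each code send $g$ more bits.

Our aim is to find how much each resource is worth. Except at extreme code sizes, the excess error probability for the worst source is $2^{-\alpha_dg-\beta_d+O(d)}$, for explicit integers $\alpha_d\sim d\log d$ and $\beta_d\sim d\log^2d$ (Theorem 1). The integer $\alpha_d$ is exactly the largest slope of the reliability function that $d$ linear codes can always follow (Theorem 2). With no extra bits and a finite side-information alphabet, the worst source requires a number of codes of order $n/\log^2n$ (Theorem 3). The worst additive source requires only about $\log n/\log\log n$ (Theorem 4). To our knowledge, these quantities have not been studied before.

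The proofs rest on results that involve no source. They concern partitioning a set of binary vectors into $d$ parts so that the $i$th of $d$ linear maps is injective on the $i$th part. The main point is that, for random maps, subspaces are the hardest sets up to a factor $2^{O(d)}$, and no choice of maps does better against a random subspace (Theorems 5 and 6).

Section II states the coding theorems, and Section III states the results on sets of vectors. Earlier work is discussed next to the statements it concerns. Section IV contains the proofs, and Section V lists some remaining questions.

## II. Results for $A_n$-codes and $L_n$-codes

Logarithms are to base 2. A general source is a sequence $\{(X^n,Y^n)\}$ of random pairs, where $X^n$ takes values in $\mathbb F_2^n$ and $Y^n$ takes values in a countable set $\mathcal Y_n$. No relation between different block lengths is assumed.

An $A_n$-code of size $M$ has an encoder $\mathbb F_2^n\times\mathcal Y_n\to\{1,\dots,M\}$. An $L_n$-code of size $2^m$ has a linear encoder $h:\mathbb F_2^n\to\mathbb F_2^m$. In both cases the decoder is an arbitrary function of the encoder output and $Y^n$.

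**Definition 1.** Let $e_A(s)$ be the least error probability of an $A_n$-code of size $2^s$. Let $e_L(m;d)$ be the least probability that $d$ $L_n$-codes of size $2^m$ all decode incorrectly. Put
$$D_n(m)=\min\{d\ge1:\ e_L(m;d)\le e_A(m)\}.$$

Thus $D_n(m)-1$ is the number $K_n(c^*)$ of [1], with $B_n$ replaced by $L_n$. As there, we do not require that the correct decoder can be identified. The quantity $e_L(m;d)$ is nonincreasing in both arguments.

**Definition 2.** For $d\ge1$ let $j=\lfloor\log d\rfloor+1$. Let $j_1,\dots,j_d$ consist of $2^j-d-1$ copies of $j-1$ and $2d+1-2^j$ copies of $j$. Put
$$\alpha_d=\sum_i j_i=d(j+1)-2^j+1,\qquad \beta_d=\sum_i j_i^2=dj^2-(2j-1)(2^j-d-1).$$

The first values of $\alpha_d$ are $1,3,6,9,13,17$. The definition gives
$$\sum_i2^{-j_i}=1-2^{-j}\le1-\frac1{2d}.\tag{2.1}$$
By Lemma 1 below, for every $g\ge0$,
$$\alpha_dg+\beta_d=\min\Big\{\sum_{i=1}^dt_i(t_i+g):\ t_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^d2^{-t_i}<1\Big\}.$$

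Our main result is the following.

**Theorem 1.** *Let $0\le s\le m\le n$ and $d\ge1$ be integers, and let $g=m-s$. Every source satisfies*
$$e_L(m;d)\le e_A(s)+2^{11d}\,2^{-\alpha_dg-\beta_d}.\tag{2.2}$$
*If $s\ge\alpha_d$ and $m\le n-j$, there is a source with $e_A(s)=0$ and*
$$e_L(m;d)\ge\frac1{8d}\,2^{-\alpha_dg-\beta_d}.\tag{2.3}$$

**Remark 1.** Sharing the likely words among $d$ decoders is an instance of $d$-ary cuckoo hashing [4]. For fully random hash functions, Yeo [5] showed that $O(1+\sqrt{\log(1/\varepsilon)/m})$ functions store $2^m$ keys in linear space with failure probability $\varepsilon$. Linear encoders behave differently. The bound (2.3) holds for the best choice of encoders, and for fixed $d$ and $g$ it does not tend to zero as $m$ grows. $\square$

### A. A fixed number of codes

**Definition 3.** Let $\rho_A(R)$ be the supremum of $\liminf_n\frac1n\log(1/\varepsilon_n)$ over sequences of $A_n$-codes with error probabilities $\varepsilon_n$ and sizes $M_n$ satisfying $\limsup_n\frac1n\log M_n\le R$. Define $\rho_L(R;d)$ in the same way for $d$ $L_n$-codes, each obeying the rate constraint. Put
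$$E_d(R)=\inf_{0\le R'\le R}\{\rho_A(R')+\alpha_d(R-R')\}.$$

An $A_n$-code can imitate $d$ codes by spending $\lceil\log d\rceil$ bits to name a successful one (cf. [1, Proposition 1]). Hence $\rho_L(R;d)\le\rho_A(R)$.

**Theorem 2.** *Consider a general source with $\rho_A(0)=0$. For all $d\ge1$ and $0<R<1$,*
$$\rho_L(R;d)\ge E_d(R).\tag{2.4}$$
*There is another general source with the same function $\rho_A(\cdot)$ for which equality holds in (2.4) for all such $d$ and $R$.*

The hypothesis $\rho_A(0)=0$ holds whenever the minimum achievable rate is positive. Suppose also that $\rho_A(R)$ is finite. Then $d$ linear codes attain $\rho_A(R)$ for every source with the given function $\rho_A(\cdot)$ if and only if
$$\rho_A(R)-\rho_A(R')\le\alpha_d(R-R')\qquad\text{for all }0\le R'\le R.$$

**Remark 2.** For a finite-alphabet memoryless source $P$ with $H(X|Y)>0$, the method of types gives $\rho_A(R)\ge\min\{D(Q\|P):H_Q(X|Y)\ge R\}$. Therefore
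$$\rho_L(R;d)\ge\min_Q\{D(Q\|P)+\alpha_d\,(R-H_Q(X|Y))^+\}.$$
For $d=1$ this is the random coding exponent, which Csiszár [3] attained with linear codes. List decoding with list size $d$ is the case in which all $d$ encoders coincide. There, nonlinear random binning gives the coefficient $d$ in place of $\alpha_d$ [6], and the linear-independence argument of Zyablov and Pinsker [7] gives $\lceil\log(d+1)\rceil$ for a linear encoder. For every $d\ge2$, $\alpha_d$ exceeds both. $\square$

### B. Codes of equal size

The reliability function disregards $o(n)$ extra bits, whereas $D_n(m)$ allows none.

**Theorem 3.** *Fix $0<R<1$ and an integer $q\ge2$. The maximum of $D_n(\lfloor nR\rfloor)$ over all sources with $|\mathcal Y_n|\le q^n$ is*
$$(1+o(1))\,\frac{n\log q}{(\log n)^2}.$$

The leading term depends on the side-information alphabet and not on the rate.

A source is *additive* if $\mathcal Y_n=\mathbb F_2^n$ and $X^n=Y^n+Z^n$, where $Z^n$ is independent of $Y^n$ and has an arbitrary distribution. Let $\kappa(m)$ be the least positive integer $d$ with $d^d\ge m$. Then $\kappa(m)\sim\log m/\log\log m$.

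**Theorem 4.** *Let $3\le m\le n$. Every additive source satisfies $D_n(m)\le\kappa(m)+2$. If $n\ge m+\kappa(m)^2$, some additive source satisfies $D_n(m)\ge\kappa(m)-2$.*

## III. Results for sets of binary vectors

In this section $h_1,\dots,h_d$ are linear maps $\mathbb F_2^n\to\mathbb F_2^m$, with $m\le n$.

**Definition 4.** The maps *split* a set $S\subseteq\mathbb F_2^n$ if $S$ is a union of $d$ sets such that $h_i$ is injective on the $i$th set. The *deficiency* $\operatorname{def}(S)$ is the least number of points whose removal from $S$ leaves a split set.

Splitting $S$ means matching each $x\in S$ to a distinct pair $(i,h_i(x))$. By Hall's theorem, this is possible if and only if
$$\sum_{i=1}^d|h_i(T)|\ge|T|\qquad\text{for all }T\subseteq S.\tag{3.1}$$
Also, $\operatorname{def}(S)\ge|T|-\sum_i|h_i(T)|$ for every $T\subseteq S$. By linearity, translating $S$ does not change its deficiency.

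**Theorem 5.** *Let $g\ge0$ and $|S|\le2^{m-g}$. If $h_1,\dots,h_d$ are independent and uniformly distributed, then*
$$\mathbb E\operatorname{def}(S)\le|S|\,2^{11d-\alpha_dg-\beta_d}.$$

**Theorem 6.** *Let $\alpha_d\le s\le m\le n-j$ and $g=m-s$. Fix any $h_1,\dots,h_d$, and let $S$ be a uniformly random $s$-dimensional subspace of $\mathbb F_2^n$. With probability at least $\frac14\,2^{-\alpha_dg-\beta_d}$, every union $T$ of cosets of $S$ satisfies $\operatorname{def}(T)\ge|T|/(2d)$.*

The proof of Theorem 5 bounds the size of one fiber by counting linearly independent tuples, an idea that goes back to [7]. The sharp quadratic tail exponent for one fixed fiber of one map was obtained by Bshouty [8]; see also [9]. To match Theorem 6 we need an estimate that remains accurate between consecutive powers of two (Lemma 2).

Far fewer maps are needed if they may depend on the set.

**Theorem 7.** *Let $m\ge3$.*

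*(i) Every set of at most $2^{m-3}$ points is split by some $\kappa(m)$ linear maps.*

*(ii) If $\kappa(m)\ge4$ and $n\ge m+\kappa(m)^2$, there is a set of at most $2^m$ points that no $\kappa(m)-3$ linear maps split.*

**Remark 3.** Repeatedly rehashing the colliding points, as in multilevel hashing [10], gives about $\log m$ maps in (i). Our proof uses the potential method of Guruswami, Håstad, Sudan and Zuckerman [11], which Jaber, Kumar and Zuckerman [12] applied to the maximum load of one linear map.

For coordinate projections, He, Ido and Przybocki [13] derived (3.1) for sets of at most $d^d$ points from the Loomis–Whitney inequality. Our proof of (i) uses a local version of that argument. The configuration in (ii) comes from hat guessing [14], [13, Lemma 2.6]. We place it in a set containing a translate of every small set, a notion studied in [15]. Dietzfelbinger and Schellbach [16] showed that dense key sets defeat cuckoo hashing with two functions from other algebraic families. $\square$

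## IV. Proofs

We use $\prod_{k\ge1}(1-2^{-k})>1/4$ several times.

### A. Proofs of the results for sets of vectors

**Lemma 1.** *If nonnegative integers $t_1,\dots,t_d$ satisfy $\sum_i2^{-t_i}<1$, then $\sum_it_i\ge\alpha_d$ and $\sum_it_i^2\ge\beta_d$.*

*Proof:* Every integer $t$ satisfies
$$2^{j-t}\ge1+j-t.\tag{4.1}$$
Summing gives $\sum_it_i>d(j+1)-2^j=\alpha_d-1$. Every integer $t$ also satisfies $t^2\ge(2j-1)t-j(j-1)$, with equality for $t=j-1$ and $t=j$. Summing this and using the first assertion gives the second. $\square$

For $t\ge1$ put $P_t(\ell)=\prod_{k=0}^{t-1}(\ell-2^k)$.

**Lemma 2.** *Let $\ell$ be an integer with $2^{t-1}<\ell\le2^t$, and write $1/\ell=(1-u)2^{-t}+u2^{-(t-1)}$ with $0\le u<1$. Then*
$$\log P_t(\ell)\ge(1-u)t^2+u(t-1)^2-6.$$

This is proved in Appendix A.

*Proof of Theorem 5:* For $x\in S$ let $\ell_i(x)=|\{x'\in S:h_i(x')=h_i(x)\}|$. Call $x$ *good* if $\sum_i1/\ell_i(x)\ge1$, and *bad* otherwise. Any set $T$ of good points satisfies
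$$|T|\le\sum_i\sum_{x\in T}\frac1{\ell_i(x)}\le\sum_i|h_i(T)|.$$
By (3.1), the set of good points is split. It therefore suffices to bound the probability that a fixed $x\in S$ is bad.

The variables $\ell_i=\ell_i(x)$ are independent and identically distributed. Put $\tau_i=\lceil\log\ell_i\rceil$, and omit the index $i$ for the moment. The set $(S+x)\cap\ker h$ has $\ell$ elements. If $\tau=t\ge1$, it contains at least $P_t(\ell)$ ordered linearly independent $t$-tuples, because $k$ chosen vectors span $2^k$ points. A fixed independent $t$-tuple lies in $\ker h$ with probability $2^{-mt}$. Hence
$$\mathbb E\big[P_t(\ell)\,1\{\tau=t\}\big]\le|S|^t2^{-mt}\le2^{-gt}.\tag{4.2}$$

Put
$$\lambda=(2j-1)2^j,\qquad \mu=j^2+2j-1,\qquad a_t=t^2+\lambda2^{-t}.$$
By (4.1), $a_t\ge\mu+(t-j)(t-j+1)$, so that
$$\sum_{t\ge0}2^{-a_t}\le2^{-\mu}\sum_{k\in\mathbb Z}2^{-k(k+1)}<3\cdot2^{-\mu}.$$
When $\tau=t\ge1$, Lemma 2 gives $\log P_t(\ell)+\lambda/\ell\ge\min\{a_t,a_{t-1}\}-6$. Thus
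$$2^{-\lambda/\ell}\le64\,(2^{-a_t}+2^{-a_{t-1}})\,P_t(\ell).$$
When $\tau=0$, we have $2^{-\lambda/\ell}=2^{-a_0}$. Combining these bounds with (4.2), we obtain
$$\mathbb E\,2^{g\tau-\lambda/\ell}\le128\sum_{t\ge0}2^{-a_t}\le2^{9-\mu}.\tag{4.3}$$

If $x$ is bad, then $\sum_i2^{-\tau_i}\le\sum_i1/\ell_i<1$. Lemma 1 then gives $\sum_i(g\tau_i-\lambda/\ell_i)\ge\alpha_dg-\lambda$. By Markov's inequality, independence and (4.3),
$$\Pr\{x\text{ is bad}\}\le2^{-\alpha_dg+\lambda+9d-d\mu}.$$
Finally, $d\mu-\lambda=\beta_d-(2j-1)\ge\beta_d-2d$. $\square$

*Proof of Theorem 6:* Generate $S$ through a chain $\mathbb F_2^n=V_n\supset V_{n-1}\supset\dots\supset V_s=S$, in which $V_{t-1}$ is a uniformly random hyperplane of $V_t$. On reaching dimension $m+j_i$, choose a $j_i$-dimensional subspace
$$K_i\subseteq V_{m+j_i}\cap\ker h_i.$$
This is possible because $h_i$ has rank at most $m$. Let $\mathcal E$ be the event that, for every $i$, each of the remaining $g+j_i$ hyperplanes contains $K_i$.

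Suppose that the requirements have been met down to $V_t$, where $t>s$. The next hyperplane must contain a given subspace of $V_t$ of dimension at most
$$k_t=\sum_{i:\ t\le m+j_i}j_i\le\alpha_d\le s.$$
The conditional probability of this is at least
$$\frac{2^{t-k_t}-1}{2^t-1}\ge2^{-k_t}(1-2^{s-t}).$$
Since $\sum_{t=s+1}^nk_t=\sum_ij_i(g+j_i)$, we get $\Pr(\mathcal E)\ge\frac14\,2^{-\alpha_dg-\beta_d}$.

On $\mathcal E$, a union $T$ of cosets of $S$ is also a union of cosets of each $K_i$. Therefore $|h_i(T)|\le2^{-j_i}|T|$, and (2.1) gives $\operatorname{def}(T)\ge|T|/(2d)$. $\square$

For Theorem 7 we need a weighted form of the potential argument.

**Lemma 3** (cf. [11], [12]). *For every $f:\mathbb F_2^n\to[0,\infty)$ there is a linear surjection $h:\mathbb F_2^n\to\mathbb F_2^m$ such that*
$$2^{-m}\sum_{z\in\mathbb F_2^m}\ \prod_{x\in h^{-1}(z)}(1+f(x))\le\exp\Big(2^{-m}\sum_xf(x)\Big).$$

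A proof is included in Appendix B.

*Proof of Theorem 7(i):* Let $|S|\le2^{m-3}$ and $d=\kappa(m)$. We construct maps $h_i$, sets $U_i$ and weights $w_i$ on $U_i$ satisfying
$$\sum_{x\in U_i}2^{w_i(x)}\le2^{m-2}.\tag{4.4}$$
Start with $U_0=S$ and $w_0\equiv1$.

Given $U_{i-1}$ and $w_{i-1}$, take $h_i$ from Lemma 3, with $f=4\cdot2^{w_{i-1}}$ on $U_{i-1}$ and $f=0$ elsewhere. For a nonempty fiber $B$ of $h_i$ in $U_{i-1}$, write $w(B)=\sum_{x\in B}w_{i-1}(x)$. The corresponding product in Lemma 3 is at least $1+4^{|B|}2^{w(B)}$. Hence
$$\sum_B4^{|B|}2^{w(B)}\le(e-1)2^m.$$
Let $U_i$ be the union of the fibers with $|B|\ge2$, and put $w_i(x)=w(B)$ for $x$ in such a fiber. These fibers satisfy $4^{|B|}\ge8|B|$, and $(e-1)/8<1/4$, so (4.4) holds for $i$. In particular,
$$w_d(x)<m\le d^d\qquad\text{for all }x\in U_d.\tag{4.5}$$

Suppose that $h_1,\dots,h_d$ do not split $S$, and let $T\subseteq S$ be a minimal set violating the inequality in (3.1). No point of $T$ is alone in its $h_i$-fiber in $T$, since deleting it would leave a violating set. By induction, $T\subseteq U_i$ for all $i$.

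Let $\Pi_i$ be the geometric mean of $w_i$ over $T$. On a fiber $B$ of $h_i$ in $T$, the value of $w_i$ is at least $|B|$ times the geometric mean of $w_{i-1}$ over $B$. Therefore $\Pi_i/\Pi_{i-1}$ is at least the geometric mean, over $x\in T$, of the size of the fiber of $x$ in $T$. That mean is at least the harmonic mean, which equals $|T|/|h_i(T)|$. It follows that
$$\Pi_d\ge\prod_{i=1}^d\frac{|T|}{|h_i(T)|}\ge\Big(\frac{d\,|T|}{\sum_i|h_i(T)|}\Big)^d>d^d,$$
contrary to (4.5). $\square$

*Proof of Theorem 7(ii):* Define $T_k\subseteq\{1,\dots,k+1\}^k$ by $T_1=\{1,2\}$ and
$$T_k=\{1,\dots,k\}^k\cup(T_{k-1}\times\{k+1\}).$$
The cube has $k^k$ points and meets $k^k$ axis-parallel lines. The added layer contributes the lines of $T_{k-1}$ and no new line in direction $k$. By induction, $T_k$ has $1+\sum_{i\le k}i^i$ points and meets exactly $|T_k|-1$ axis-parallel lines.

Let $d=\kappa(m)-3$ and $t=|T_d|$. Then $t\le2d^d$, $t\le(d+1)^d\le2^{dj}$ and $j\le d$. By the definition of $\kappa$,
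$$m>(d+2)^{d+2}\ge4d^{d+2}\ge2dj\,t.$$
Let $V$ be the subspace of $\mathbb F_2^n$ supported on the first $m+dj$ coordinates. Among these coordinates choose $t$ disjoint blocks of length $2dj$. Let $S$ consist of the vectors of $V$ that vanish on at least one block. Then $|S|\le t\,2^{m-dj}\le2^m$. Any set $\{x_1,\dots,x_t\}\subseteq V$ has a translate in $S$: add a vector of $V$ that agrees with $x_k$ on the $k$th block for each $k$.

Now fix $h_1,\dots,h_d$. Each $V\cap\ker h_i$ has dimension at least $dj$. We can therefore successively choose $j$-dimensional subspaces $K_i\subseteq V\cap\ker h_i$ whose sum is direct. Choose injections $\phi_i:\{1,\dots,d+1\}\to K_i$, and let $T$ be the image of $T_d$ under $(b_i)\mapsto\sum_i\phi_i(b_i)$.

The set $T$ has $t$ points. Since $h_i$ is constant on the image of each line in direction $i$, we have $\sum_i|h_i(T)|\le t-1$. A translate of $T$ lies in $S$, so $S$ is not split. $\square$

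### B. Proofs of the results for $A_n$-codes and $L_n$-codes

For each $y$, order the words $x$ by nonincreasing joint probability $P(x,y)$. Let $p_r(y)$ be the $r$th probability, with $p_{2^n+1}(y)=0$, and let $S_r(y)$ be the set of the first $r$ words. Put $\nu_r(y)=p_r(y)-p_{r+1}(y)\ge0$. An optimal $A_n$-code of size $2^s$ decodes $S_{2^s}(y)$ correctly. Summation by parts gives
$$\sum_{y,r}r\,\nu_r(y)=1,\qquad e_A(s)=\sum_{y,r}\nu_r(y)\,(r-2^s)^+.\tag{4.6}$$

**Lemma 4.** *For fixed encoders $h_1,\dots,h_d$, the least probability that all decoders fail is*
$$\sum_{y,r}\nu_r(y)\operatorname{def}(S_r(y)).$$

*Proof:* Given $y$, the set $C_y$ of words recovered by at least one decoder is split. Conversely, decoders can be chosen to recover any prescribed split set. The failure probability is $\sum_{y,r}\nu_r(y)|S_r(y)\setminus C_y|$, and $|S_r(y)\setminus C_y|\ge\operatorname{def}(S_r(y))$.

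The matchable subsets of one side of a bipartite graph are the independent sets of a matroid [17]. Hence a largest split subset of $S_r(y)$ extends to a largest split subset of $S_{r+1}(y)$. Extending successively gives one set $C_y$ that attains equality for every $r$. $\square$

*Proof of Theorem 1:* We have
$$\operatorname{def}(S_r(y))\le\operatorname{def}(S_{\min\{r,2^s\}}(y))+(r-2^s)^+.$$
Average the expression in Lemma 4 over random encoders. Theorem 5 and (4.6) give (2.2).

For (2.3), let $Y^n$ be a uniformly random $s$-dimensional subspace, and let $X^n$ be uniform on it. Then $e_A(s)=0$. For any encoders, Theorem 6 shows that with probability at least $\frac14\,2^{-\alpha_dg-\beta_d}$ over $Y^n$, the conditional failure probability is at least $1/(2d)$. $\square$

*Proof of Theorem 2:* Write $\alpha=\alpha_d$ and $C=2^{11d+2\alpha+1}$. Let $m=\lfloor nR\rfloor\ge2$, and choose the encoders at random. We bound $\mathbb E\operatorname{def}(S_r(y))$ in three ranges.

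- If $r\le2$, Theorem 5 with $g=m-1$ gives the bound $Cr2^{-\alpha m}$.
- If $2^{s+1}<r\le2^{s+2}$ with $0\le s\le m-2$, then $r\le2(r-2^s)$. Theorem 5 with $g=m-s-2$ gives the bound $C(r-2^s)2^{-\alpha(m-s)}$.
- If $r>2^m$, the same bound holds with $s=m-1$, because the deficiency is at most $r\le2(r-2^{m-1})$.

By Lemma 4 and (4.6),
$$e_L(m;d)\le C\Big(2^{-\alpha m}+\sum_{s=0}^{m-1}2^{-\alpha(m-s)}e_A(s)\Big).\tag{4.7}$$

The first term has exponent $\alpha R$, which is at least $E_d(R)$ because $\rho_A(0)=0$. Let $s_n$ index the largest term of the sum. Every subsequence has a further subsequence on which $s_n/n\to R'$ for some $R'\in[0,R]$. If $R'=0$, the lower exponent of that term along this subsequence is at least $\alpha R$. If $R'>0$, then for every $R''\in[0,R')$ it is at least
$$\rho_A(R'')+\alpha(R-R')\ge E_d(R)-\alpha(R'-R'').$$
Let $R''\uparrow R'$. Since (4.7) has at most $n+1$ terms, (2.4) follows.

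We now construct the second source. Let $b(r)\in\mathbb F_2^n$ be the binary expansion of $r-1$, and let $r(x|y)$ be the position of $x$ in the ordering for $y$. Let $\Gamma$ be a uniformly random invertible $n\times n$ matrix, independent of the source. Put
$$\tilde X^n=\Gamma\,b(r(X^n|Y^n)),\qquad \tilde Y^n=(Y^n,\Gamma).$$
Given the side information, this only relabels the words. Hence $e_A$ and $\rho_A$ are unchanged.

The first $r$ words are now $\Gamma b(1),\dots,\Gamma b(r)$. The first $2^s$ form a uniformly random $s$-dimensional subspace. The first $r$ contain $\lfloor r/2^s\rfloor$ cosets of that subspace, and these cosets have at least $(r-2^s)^+$ points in total. By Theorem 6, Lemma 4 and (4.6), the new source satisfies
$$e_L(m;d)\ge\frac1{8d}\,2^{-\alpha(m-s)-\beta_d}\,e_A(s)\qquad(\alpha\le s\le m\le n-j).\tag{4.8}$$

Take any sequence of $d$ $L_n$-codes obeying the rate constraint $R$. By padding with zeros, we may assume that they have a common size $2^{m_n}$ with $m_n/n\to R$. For $R'\in[0,R]$, choose $s_n$ with $s_n/n\to R'$ and $\alpha\le s_n\le m_n$ for large $n$. By (4.8), the lower error exponent of these codes is at most $\rho_A(R')+\alpha(R-R')$. Thus $\rho_L(R;d)\le E_d(R)$ for the new source, and (2.4) gives equality. $\square$

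*Proof of Theorem 3:* Put $m=\lfloor nR\rfloor$ and $N=n\log q$. As $d\to\infty$, both $\beta_d-11d$ and $j\alpha_d$ equal $d\log^2d+O(d\log d)$.

For the upper bound, take the least $d$ with $\beta_d-11d\ge N+3$. Then $d\sim N/\log^2N$. By Theorem 5 with $g=0$, there are $d$ maps for which
$$\sum_y\operatorname{def}(S_{2^m}(y))\le2^{N+m+11d-\beta_d}\le2^{m-3}.$$
Remove from each $S_{2^m}(y)$ as few points as possible to leave a split set. At most $2^{m-3}$ words are removed in all. By Theorem 7(i), $\kappa(m)$ further maps split the set of removed words. The $d+\kappa(m)$ maps together split every $S_{2^m}(y)$. Hence $D_n(m)\le d+\kappa(m)$, and $\kappa(m)=o(d)$.

For the lower bound, take the largest $d$ with $j\alpha_d+2\le N$. Again $d\sim N/\log^2N$. For large $n$ we have $\alpha_d\le m$, since $\alpha_d=O(n/\log n)$, and also $m+j\le n$. Fix subspaces $W\subseteq V\subseteq\mathbb F_2^n$ of dimensions $m-\alpha_d$ and $m+j$.

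Let $Y^n$ be uniform over the $m$-dimensional subspaces between $W$ and $V$, and let $X^n$ be uniform on $Y^n$. These subspaces correspond to the subspaces of dimension $\alpha_d$ and codimension $j$ in $V/W$. There are at most $4\cdot2^{j\alpha_d}\le q^n$ of them. Clearly $e_A(m)=0$.

Given $h_1,\dots,h_d$, choose $j_i$-dimensional subspaces $K_i\subseteq V\cap\ker h_i$. The space $W+\sum_iK_i$ has dimension at most $m$, so some value $S$ of $Y^n$ contains it. By (2.1), $\sum_i|h_i(S)|<|S|$. Hence $e_L(m;d)>0$, and $D_n(m)>d$.

Since $\log N\sim\log n$, the theorem follows. $\square$

*Proof of Theorem 4:* Let $S$ consist of the $2^m$ most probable values of $Z^n$. We may take $S_{2^m}(y)=y+S$, so it suffices to split $S$.

A random linear map produces, on average, at most $k^2/2^{m+1}$ colliding pairs in a set of $k$ points. Some linear map is therefore injective after at most that many points are removed. One map leaves at most $2^{m-1}$ points of $S$, and a second leaves at most $2^{m-3}$ of those. Theorem 7(i) now gives $D_n(m)\le\kappa(m)+2$.

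The lower bound is trivial if $\kappa(m)\le3$. Otherwise, let $Z^n$ be uniform on the set in Theorem 7(ii). Then $e_A(m)=0$ and $e_L(m;\kappa(m)-3)>0$. $\square$

## V. Concluding remarks

We applied the counting measure of [1] to codes with binary linear encoders. For general side information the answer is governed by Kraft's inequality. If the candidate words form a subspace on which the $i$th encoder has a kernel of dimension $t_i$, then the $i$th decoder recovers at most a fraction $2^{-t_i}$ of them. Theorem 1 shows that, up to a factor $2^{O(d)}$, no other obstruction is more costly.

All our converses are worst-case statements, and the sources used for them are not memoryless. In Theorems 1 and 2 their side-information alphabets may also grow faster than exponentially. We do not know whether some memoryless source requires a number of linear codes of order $n/\log^2n$. Other open questions are the value of the $O(d)$ term in Theorem 1, the extension to larger fields, and whether the same numbers of codes suffice when the decoders must run in polynomial time.

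## Appendix A. Proof of Lemma 2

We have $\ell=2^t/(1+u)$. Put $\theta=(1-u)/(1+u)\in(0,1]$. Then $\ell-2^{t-1}=2^{t-1}\theta$ is a positive integer, so $t-1\ge\log(1/\theta)$. Since $\ell>2^{t-1}$,
$$P_t(\ell)=\ell^{t-1}\,2^{t-1}\theta\prod_{k=0}^{t-2}\Big(1-\frac{2^k}{\ell}\Big)\ge\frac14\,\ell^{t-1}2^{t-1}\theta.$$
Taking logarithms gives
$$\log P_t(\ell)-(1-u)t^2-u(t-1)^2\ge(t-1)\big(2u-\log(1+u)\big)-\log\frac1\theta+u-3.$$
Because $2u\ge\log(1+u)$, we may replace $t-1$ by its lower bound $\log(1/\theta)$. Using also $u\ge0$, $\log(1+u)\le1$ and $1-u\le2\theta$, we see that the right-hand side is at least
$$-2(1-u)\log\frac1\theta-3\ge-4\theta\log\frac1\theta-3\ge-\frac{4\log e}{e}-3>-6.\qquad\square$$

## Appendix B. Proof of Lemma 3

For a subspace $K$, put
$$G_K(x)=\prod_{x'\in x+K}(1+f(x')),\qquad \Phi(K)=2^{-n}\sum_xG_K(x).$$
The function $\Psi(v)=2^{-n}\sum_xG_K(x)G_K(x+v)$ has average $\Phi(K)^2$ over $v\in\mathbb F_2^n$. For $v\in K$, the Cauchy–Schwarz inequality gives $\Psi(v)\ge\Phi(K)^2$. Hence, if $K\ne\mathbb F_2^n$, some $v\notin K$ satisfies
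$$\Phi(K+\langle v\rangle)=\Psi(v)\le\Phi(K)^2.$$
Starting from $K=\{0\}$ and repeating this $n-m$ times gives a subspace $K$ of codimension $m$ with
$$\Phi(K)\le\Big(1+2^{-n}\sum_xf(x)\Big)^{2^{n-m}}\le\exp\Big(2^{-m}\sum_xf(x)\Big).$$
Any linear surjection onto $\mathbb F_2^m$ with kernel $K$ has the required property. $\square$

## References

[1] K. Iriyama, "A method of expressing the magnitude of merit of being able to access a side information during encoding," arXiv:1905.12315, 2019.

[2] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory Comput. Syst.*, vol. 38, 2005.

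[5] K. Yeo, "Cuckoo hashing in cryptography: Optimal parameters, robustness and applications," arXiv:2306.11220, 2023.

[6] S. C. Draper and E. Martinian, "Compound conditional source coding, Slepian–Wolf list decoding, and applications to media coding," *Proc. IEEE ISIT*, 2007.

[7] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Peredachi Inf.*, vol. 17, 1981.

[8] N. H. Bshouty, "A note on second-order expected maximum-load bounds for binary linear hashing," arXiv:2605.18335, 2026.

[9] M. Saks, A. Srinivasan and R. Valieva, "Concentration from product moments via an additional element of randomness," arXiv:2608.04125, 2026.

[10] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," *Proc. SODA*, 1990.

[11] V. Guruswami, J. Håstad, M. Sudan and D. Zuckerman, "Combinatorial bounds for list decoding," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] M. Jaber, V. M. Kumar and D. Zuckerman, "Linear hashing is optimal," arXiv:2505.14061, 2025.

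[13] X. He, Y. Ido and B. Przybocki, "Hat guessing on books and windmills," arXiv:2010.13249, 2020.

[14] M. Gadouleau, "Finite dynamical systems, hat games, and coding theory," *SIAM J. Discrete Math.*, vol. 32, 2018.

[15] N. Alon, B. Bukh and B. Sudakov, "Discrete Kakeya-type problems and small bases," *Israel J. Math.*, vol. 174, 2009.

[16] M. Dietzfelbinger and U. Schellbach, "On risks of using cuckoo hashing with simple universal hash classes," *Proc. SODA*, 2009.

[17] J. Edmonds and D. R. Fulkerson, "Transversals and matroid partition," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
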